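# Feasibility of Hierarchical Clustering with Constraints: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi showed that it is NP-complete to decide whether a data set has a partition, into any number of clusters, that satisfies given must-link, cannot-link and ε constraints. We give a short proof by a direct reduction from 3SAT. Each clause becomes four consecutive integers, and no nodes are needed for the variables. The theorem therefore holds already for points on a line. A variation shows that on the line a single cannot-link constraint suffices, provided that the number of must-link constraints is unrestricted.

## 1 Introduction and Motivation

Constraints let a user tell a clustering algorithm what is already known about the data. Wagstaff and Cardie [11] introduced must-link and cannot-link constraints on pairs of points. Davidson and Ravi [3] added the geometric δ and ε constraints, and studied when a collection of constraints can be met with a prescribed number of clusters. In hierarchical clustering that number is not prescribed, so the first question is whether any partition at all meets the constraints.

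Davidson and Ravi [4] settled the complexity of this question. It can be answered in polynomial time for any two of the three types must-link, cannot-link and ε. Their main result [4, Theorem 2] is that it is NP-complete for the three together. Their reduction starts from One-in-Three 3SAT with positive literals, and because of its length they defer it to a technical report; see also the journal version [5]. We know of no other proof. Our comparison with theirs rests on its description in [4], as we have not examined the full argument.

The proof given here comes from two observations. First, the ε constraint asks for *at least one* nearby node, just as an ordinary clause asks for at least one true literal. Starting from 3SAT therefore leaves no "exactly one" condition to enforce. Second, singleton clusters are exempt from the ε constraint, so unwanted nodes can be left by themselves. Only one cluster has to be analyzed, and each constraint type has one job, as Table 1 shows.

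| Constraint | Role in the reduction |
|---|---|
| Must-link | Puts all the clauses in one cluster |
| ε | Makes each clause bring one of its literals into that cluster |
| Cannot-link | Keeps those literals consistent |

**Table 1.** Roles of the Three Constraint Types

Using one node per occurrence of a literal, with complementary occurrences in conflict, is a classical device. It appears in Karp's reduction to Clique [8] and in the work of Gabow, Maheshwari and Osterweil [6] on paths avoiding forbidden pairs. Cornet and Laforest [2] prove NP-completeness for the related problem of total domination with conflicts, which also combines a demand for neighbors with forbidden pairs. Our contribution is to observe that the clustering constraints express this device directly, in one dimension.

Section 2 defines the problem, and Section 2.1 contains the whole proof. Section 2.2, which that proof does not need, gives the variation with one cannot-link constraint.

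## 2 Feasibility for Hierarchical Clustering

Let $S$ be a finite set of nodes with symmetric distances $d(x,y)\ge 0$. An *ε-neighbor* of $x$ is a node $y\ne x$ with $d(x,y)\le ε$. A partition of $S$ into clusters may be subject to the following constraints.

- **Must-link**, ML$(x,y)$: the nodes $x$ and $y$ lie in the same cluster.
- **Cannot-link**, CL$(x,y)$: the nodes $x$ and $y$ lie in different clusters.
- **ε constraint**: every node that is not alone in its cluster has an ε-neighbor in that cluster.
- **δ constraint**: nodes in different clusters are at distance at least δ.

**Definition 1.** *Feasibility problem for Hierarchical Clustering* (FHC) [4]

**Instance:** A finite set $S$, its distances $d$, and a list of constraints. All numbers are rational.

**Question:** Is there a *feasible* partition of $S$, that is, one with any number of clusters that meets every listed constraint?

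### 2.1 Feasibility Under ML, CL and ε Constraints

The only outside result used in this section is the NP-completeness of the following problem [1, 8].

**3-Satisfiability (3SAT)**

**Instance:** Clauses $Y_j=(\ell_{j,1}\vee \ell_{j,2}\vee \ell_{j,3})$ for $1\le j\le m$. Each literal $\ell_{j,t}$ is a Boolean variable or its negation, and repetitions are allowed.

**Question:** Does some truth assignment make at least one literal of every clause true?

**Theorem 1.** *FHC with ML, CL and ε constraints is NP-complete. This remains true when $S$ is a set of integers, $d(x,y)=|x-y|$ and $ε=3$.*

**Proof:** A given partition can be checked against the constraints in polynomial time, so FHC is in NP.

Take a 3SAT instance with $m\ge2$, repeating a clause if necessary. For each clause $Y_j$ create a *group* of four integers: the *clause node* $10j$, and the nodes $10j+t$ for $t=1,2,3$, labeled $\ell_{j,t}$. Impose these constraints:

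(a) Must-link every two clause nodes.

(b) Cannot-link every two nodes whose labels are negations of each other.

(c) Set $ε=3$. Two distinct nodes are then ε-neighbors exactly when they are in the same group.

The construction takes polynomial time.

Suppose an assignment satisfies every clause. Put all clause nodes and all nodes with true labels in one cluster $K$, and make every other node a singleton. Then (a) holds. So does (b), since a literal and its negation are not both true. Finally, $K$ contains at least two nodes of every group, so (c) holds.

Conversely, suppose a partition is feasible. By (a), one cluster $K$ contains all $m\ge2$ clause nodes. By (c), $K$ also contains a labeled node from every group. By (b), no two labels in $K$ are negations of each other, so some assignment makes them all true. This assignment satisfies every clause. □

**Example:** The formula $(x\vee y\vee z)\wedge(\bar x\vee\bar y\vee z)$ gives the nodes $10,11,12,13,20,21,22,23$, with ML$(10,20)$, CL$(11,21)$ and CL$(12,22)$. Making only $x$ true gives the cluster $\{10,11,20,22\}$ and four singletons.

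Davidson and Ravi also state their result for all four constraint types together [4, Table 1]. That form follows at once.

**Corollary 1.** *FHC with ML, CL, δ and ε constraints is NP-complete, even for integer points on a line.*

**Proof:** A δ constraint can also be checked in polynomial time. For hardness, add $δ=1$ to the instance above. Every partition of a set of integers satisfies it. □

### 2.2 Feasibility With a Single CL Constraint

With ML and ε constraints alone, FHC is solvable in polynomial time [4, Theorem 1]. The layout in groups also shows that one added CL constraint makes it hard. We use the following problem, which is NP-complete [9, 10; 7, Problem SP4].

**Set Splitting**

**Instance:** A finite set $U$ and nonempty subsets $Y_1,\dots,Y_m$ of $U$, each with at most three elements.

**Question:** Can $U$ be colored red and blue so that every $Y_j$ contains both colors?

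**Theorem 2.** *FHC is NP-complete for integer points on a line with an ε constraint, exactly one CL constraint and any number of ML constraints.*

**Proof:** Membership in NP is as before. Assume again that $m\ge2$, and write each $Y_j$ as a triple, repeating elements if necessary. Take two symbols $R,B\notin U$. Group $j$ consists of the integers $10j,\dots,10j+4$, labeled in order by $R$, $B$ and the three entries of $Y_j$. Must-link all nodes with equal labels and impose CL$(10,11)$. Set $ε=4$, so that the ε-neighbors of a node are again the other nodes of its group. This takes polynomial time.

Given a coloring that splits every $Y_j$, color $R$ red and $B$ blue, and form two clusters according to the colors of the labels. The ML and CL constraints hold. Each cluster contains at least two nodes of every group, so the ε constraint holds too.

Conversely, in a feasible partition the $m\ge2$ nodes labeled $R$ lie in one cluster $K_R$, and the $m$ nodes labeled $B$ lie in a different cluster $K_B$. By the ε constraint, each of these clusters contains a second node of group $j$, whose label must belong to $Y_j$. Nodes with equal labels share a cluster, so we may color an element red if its nodes lie in $K_R$, and blue otherwise. Every $Y_j$ then contains both colors. □

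## 3 Conclusion and Future Work

The NP-completeness theorem of Davidson and Ravi follows from a direct translation of 3SAT. The instances lie on a line, so the same proof covers arbitrary symmetric distances, metric distances and Euclidean space of every positive dimension. Unless P = NP, no polynomial-time algorithm for these settings can be guaranteed to find even one feasible level of a dendrogram whenever one exists.

Both reductions must-link large sets of nodes. A natural next question, which we have not addressed, is the complexity of feasibility when every must-linked set has bounded size.

## References

1. S. A. Cook. The complexity of theorem-proving procedures. *Proc. 3rd ACM Symposium on Theory of Computing*, 1971.
2. A. Cornet and C. Laforest. Total domination, connected vertex cover and Steiner tree with conflicts. *Discrete Mathematics and Theoretical Computer Science*, 2017.
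3. I. Davidson and S. S. Ravi. Clustering with constraints: feasibility issues and the k-means algorithm. *Proc. SIAM International Conference on Data Mining*, 2005.
4. I. Davidson and S. S. Ravi. Agglomerative hierarchical clustering with constraints: theoretical and empirical results. *Proc. PKDD*, 2005.
5. I. Davidson and S. S. Ravi. Using instance-level constraints in agglomerative hierarchical clustering: theoretical and empirical results. *Data Mining and Knowledge Discovery* 18, 2009.
6. H. N. Gabow, S. N. Maheshwari and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* SE-2, 1976.
7. M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
8. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
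9. L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.
10. T. J. Schaefer. The complexity of satisfiability problems. *Proc. 10th ACM Symposium on Theory of Computing*, 1978.
11. K. Wagstaff and C. Cardie. Clustering with instance-level constraints. *Proc. 17th International Conference on Machine Learning*, 2000.
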